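# A SHORT PROOF OF THE LIMIT THEOREM FOR LASSO-TYPE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Knight and Fu found the limiting distribution of least squares estimators with penalty $\lambda_n\sum|\beta_j|^\gamma$ when the dimension is fixed, the errors are i.i.d. with finite variance, the design is regular and $\lambda_n/n^{\min(\gamma,1)/2}$ converges. We give one elementary proof, under their hypotheses, for all $\gamma>0$. The estimator is trapped between two difference quotients of the optimal value of the criterion. This inequality yields both the uniqueness of the limiting minimizer and convergence to it, so no argmin theorem and no convergence of stochastic processes is needed.

*AMS subject classifications.* Primary 62J07; secondary 62E20, 60F05.

*Key words and phrases.* Lasso, Bridge estimator, limiting distribution, convex conjugate.

**1. Introduction.** Let the observations follow the linear model

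$$Y_i=\mathbf x_i^T\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The dimension $p$ is fixed, and the covariates $\mathbf x_i\in\mathbb R^p$ are nonrandom but may depend on $n$. The errors are drawn independently from one fixed distribution with mean 0 and variance $\sigma^2\in(0,\infty)$. For $\gamma>0$ and $\lambda_n\ge0$, the Bridge estimator $\hat{\boldsymbol\beta}_n$ [Frank and Friedman (1993)] is any measurable choice of a global minimizer of

$$\sum_{i=1}^n(Y_i-\mathbf x_i^T\boldsymbol\phi)^2+\lambda_n\sum_{j=1}^p|\phi_j|^\gamma. \tag{2}$$

The choice $\gamma=1$ gives the Lasso [Tibshirani (1996)]. A model with centered covariates and an unpenalized intercept is also covered, since profiling out the intercept changes (2) only by a term free of $\boldsymbol\phi$. We call the design regular if

$$C_n=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^T\to C\ \text{ with $C$ positive definite},\qquad \frac1n\max_{i\le n}\|\mathbf x_i\|^2\to0. \tag{3}$$

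Under (3), and with $\lambda_n/n^{\min(\gamma,1)/2}$ convergent, Knight and Fu (2000) showed that $\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)$ converges in distribution to the minimizer of a random function $V$. Their result comes in two parts. For $\gamma\ge1$ (their Theorem 2), the proof invokes the argmin theorem of Geyer (1996) for convex processes; the convexity lemmas of Hjort and Pollard (1993) offer an alternative. For $\gamma<1$ (their Theorem 3), it invokes the argmin theorem of Kim and Pollard (1990). That theorem requires $V$ to have an almost surely unique minimizer, which Knight and Fu state without proof; general uniqueness results are given by Cox (2020). Germain and Roueff (2009) treat these penalties for all $\gamma$, and entire regularization paths, by extending the Kim–Pollard theorem.

The proof below works with the optimal value instead of the optimizer. The data enter the rescaled criterion only through a linear term. As a function of the coefficient of that term, the optimal value is convex (with a suitable sign) whatever the penalty, and every optimizer is one of its slopes. Optimal values converge for an elementary reason, and their difference quotients then carry the estimator along with them.

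The ingredients are classical. That optimizers are subgradients of a conjugate function is basic convex analysis [Rockafellar (1970), Sections 23–25]. Passing from convergence of convex functions to convergence of their slopes is known in statistical mechanics as Griffiths' lemma [Griffiths (1964)]. Differentiating an optimal value under a perturbation is an established way to prove uniqueness [Kim and Pollard (1990), Lemma 2.6; Pimentel (2014)]. The rescaling and the expansion of the penalty are those of Knight and Fu. Our contribution is to let the inequality behind the uniqueness argument prove the limit theorem as well. None of the results just cited is assumed.

Section 2 contains the theorem and its proof. Section 3 obtains the version for parameters $\boldsymbol\beta+\mathbf t/\sqrt n$, and Section 4 compares the argument with the earlier ones.

**2. Limiting distributions for all exponents.** A single hypothesis on $\lambda_n$ covers all the cases:

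$$\lambda_n/\sqrt n\to a<\infty,\qquad \lambda_n/n^{\gamma/2}\to b<\infty. \tag{4}$$

The first condition may be omitted when $\boldsymbol\beta=\mathbf 0$. The limiting penalty is

$$\pi(\mathbf u)=a\gamma\sum_{j:\,\beta_j\ne0}u_j\operatorname{sgn}(\beta_j)|\beta_j|^{\gamma-1}+b\sum_{j:\,\beta_j=0}|u_j|^\gamma .$$

Inequalities between vectors, strict or not, are required to hold in every coordinate, and $\mathbf e_j$ denotes the $j$th coordinate vector.

THEOREM 1. *Let $\gamma>0$, assume* (1), (3) *and* (4), *and let $\mathbf W\sim N(\mathbf 0,\sigma^2C)$. Then*

$$V(\mathbf u)=-2\mathbf u^T\mathbf W+\mathbf u^TC\mathbf u+\pi(\mathbf u)$$

*almost surely has exactly one minimizer, and*

$$\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)\to_d\operatorname{argmin}(V).$$

PROOF. Substituting $\boldsymbol\phi=\boldsymbol\beta+\mathbf u/\sqrt n$ in (2) shows that $\mathbf U_n=\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)$ minimizes $Q_n(\mathbf u)-2\mathbf u^T\mathbf W_n$, where

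$$Q_n(\mathbf u)=\mathbf u^TC_n\mathbf u+\lambda_n\sum_{j=1}^p\Big[|\beta_j+u_j/\sqrt n|^\gamma-|\beta_j|^\gamma\Big],\qquad \mathbf W_n=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\mathbf x_i .$$

The function $Q_n$ is nonrandom, and $\mathbf W_n\to_d\mathbf W$ by the central limit theorem (see the Appendix). Put $Q(\mathbf u)=\mathbf u^TC\mathbf u+\pi(\mathbf u)$ and

$$M_n(\mathbf w)=\max_{\mathbf u}\{\mathbf u^T\mathbf w-\tfrac12Q_n(\mathbf u)\},\qquad M(\mathbf w)=\max_{\mathbf u}\{\mathbf u^T\mathbf w-\tfrac12Q(\mathbf u)\}. \tag{5}$$

Thus $\mathbf U_n$ attains $M_n(\mathbf W_n)$, and the minimizers of $V$ are the points that attain $M(\mathbf W)$.

*Step 1: The optimal values converge.* If $\beta_j=0$, the $j$th penalty term in $Q_n$ equals $(\lambda_n/n^{\gamma/2})|u_j|^\gamma$. If $\beta_j\neq0$, it equals $(\lambda_n/\sqrt n)\,u_j\,q_j(u_j/\sqrt n)$, where

$$q_j(s)=\frac{|\beta_j+s|^\gamma-|\beta_j|^\gamma}{s},\qquad q_j(0)=\gamma\operatorname{sgn}(\beta_j)|\beta_j|^{\gamma-1}.$$

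Each $q_j$ is continuous, so $Q_n\to Q$ uniformly on bounded sets. Also $s\,q_j(s)\ge-K_j|s|$ for some constant $K_j$, because $q_j$ is bounded on $[-1,1]$ and $s\,q_j(s)\ge-|\beta_j|^\gamma$ everywhere. Hence there are $c>0$ and $K\ge0$ such that $Q_n$ (for all large $n$) and its limit $Q$ are at least $c\|\mathbf u\|^2-K\|\mathbf u\|$.

The expressions in braces in (5) are therefore negative for $\|\mathbf u\|>(2\|\mathbf w\|+K)/c$, and they vanish at $\mathbf u=\mathbf 0$. So both maxima are attained in that ball, and for every $r$,

$$\sup_{\|\mathbf w\|\le r}|M_n(\mathbf w)-M(\mathbf w)|\le\frac12\sup_{\|\mathbf u\|\le(2r+K)/c}|Q_n(\mathbf u)-Q(\mathbf u)|\to0. \tag{6}$$

As a real-valued maximum of affine functions, $M$ is convex and continuous.

*Step 2: Optimizers are slopes.* For $h\ne0$, let $\mathbf D_n(\mathbf w,h)$ be the vector with coordinates $[M_n(\mathbf w+h\mathbf e_j)-M_n(\mathbf w)]/h$, and define $\mathbf D(\mathbf w,h)$ from $M$ in the same way. If $\mathbf u$ attains $M_n(\mathbf w)$, then trying the same $\mathbf u$ at $\mathbf w+h\mathbf e_j$ gives $M_n(\mathbf w+h\mathbf e_j)\ge M_n(\mathbf w)+hu_j$. Using both signs of $h$, we obtain

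$$\mathbf D_n(\mathbf w,-h)\le\mathbf u\le\mathbf D_n(\mathbf w,h)\qquad\text{for all }h>0, \tag{7}$$

and likewise without the subscript $n$.

By convexity, $\mathbf D(\mathbf w,h)$ is nondecreasing in $h$. Its two one-sided limits at $h=0$ are Borel functions of $\mathbf w$. Their $j$th coordinates differ at only countably many points of each line parallel to $\mathbf e_j$, so by Fubini's theorem the two limits agree almost everywhere. Since $\mathbf W$ has a density, there is a random vector $\mathbf U$ such that, almost surely,

$$\mathbf D(\mathbf W,-h)\uparrow\mathbf U\quad\text{and}\quad\mathbf D(\mathbf W,h)\downarrow\mathbf U\qquad\text{as }h\downarrow0. \tag{8}$$

By (7) for $M$, the only minimizer of $V$ is then $\mathbf U$.

*Step 3: Let $n\to\infty$, then $h\downarrow0$.* Fix $h\ne0$. Since $\mathbf W_n=O_p(1)$, (6) and the continuity of $M$ give

$$\mathbf D_n(\mathbf W_n,h)=\mathbf D(\mathbf W_n,h)+o_p(1)\to_d\mathbf D(\mathbf W,h).$$

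Apply (7) with $\mathbf w=\mathbf W_n$ and $\mathbf u=\mathbf U_n$. For $h>0$ and $\mathbf z\in\mathbb R^p$, the portmanteau theorem yields

$$P(\mathbf D(\mathbf W,h)<\mathbf z)\le\liminf_n P(\mathbf U_n\le\mathbf z)\le\limsup_n P(\mathbf U_n\le\mathbf z)\le P(\mathbf D(\mathbf W,-h)\le\mathbf z).$$

By (8), the outer terms tend to $P(\mathbf U<\mathbf z)$ and $P(\mathbf U\le\mathbf z)$ as $h\downarrow0$. These are equal at every continuity point of the distribution function of $\mathbf U$. Hence $\mathbf U_n\to_d\mathbf U$. □

To recover Theorems 2 and 3 of Knight and Fu (2000), suppose that $\lambda_n/n^{\min(\gamma,1)/2}\to\lambda_0\in[0,\infty)$. Then (4) holds with

$$(a,b)=\begin{cases}(\lambda_0,0),&\gamma>1,\\(\lambda_0,\lambda_0),&\gamma=1,\\(0,\lambda_0),&\gamma<1,\end{cases}$$

and $\pi$ takes their three forms, with one correction. For $\gamma>1$, their printed formula lacks the factor $\gamma$, as Germain and Roueff (2009, Remark 8) noticed. Ridge regression confirms that the factor belongs there: when $\gamma=2$,

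$$\mathbf U_n=(C_n+\lambda_nI/n)^{-1}(\mathbf W_n-\lambda_n\boldsymbol\beta/\sqrt n)\to_d C^{-1}(\mathbf W-\lambda_0\boldsymbol\beta),$$

which is the minimizer of $-2\mathbf u^T\mathbf W+\mathbf u^TC\mathbf u+2\lambda_0\mathbf u^T\boldsymbol\beta$.

**3. Local asymptotics.** The three steps above use only two facts about the random vectors: $\mathbf W_n\to_d\mathbf W$, and $\mathbf W$ has a density. Both facts survive a shift, so a moving parameter needs no further analysis.

THEOREM 2. *Let $\gamma>0$ and fix $\boldsymbol\beta,\mathbf t\in\mathbb R^p$. Assume* (3), (4) *and the model* (1) *with $\boldsymbol\beta$ replaced by $\boldsymbol\beta_n=\boldsymbol\beta+\mathbf t/\sqrt n$. With $\mathbf W\sim N(\mathbf 0,\sigma^2C)$ and $\pi$ defined from $\boldsymbol\beta$ as before,*

$$\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_n)\to_d\operatorname*{argmin}_{\mathbf v}\{-2\mathbf v^T\mathbf W+\mathbf v^TC\mathbf v+\pi(\mathbf v+\mathbf t)\},$$

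*and the minimizer on the right is almost surely unique.*

PROOF. Now $\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)$ minimizes $Q_n(\mathbf u)-2\mathbf u^T(\mathbf W_n+C_n\mathbf t)$, and $\mathbf W_n+C_n\mathbf t\to_d\mathbf W+C\mathbf t$, which has a density. By Steps 1–3, it converges in distribution to the almost surely unique minimizer of $Q(\mathbf u)-2\mathbf u^T(\mathbf W+C\mathbf t)$. Put $\mathbf u=\mathbf v+\mathbf t$ and discard the terms free of $\mathbf v$. □

This gives Theorems 4 and 5 of Knight and Fu (2000), with the error distribution fixed as in (1) and the factor $\gamma$ restored in their Theorem 4(a). Their Theorem 4(b) is the case $\boldsymbol\beta=\mathbf 0$, in which only the second condition in (4) is needed.

**4. Other issues.**

*Comparison with earlier proofs.* The earlier arguments share with ours the rescaling, the central limit theorem and the expansion of the penalty. Those that reach $\gamma<1$ also bound the minimizer, as in Step 1. They then have two separate tasks. One is to prove that $V$ has a unique minimizer. The other is to transfer convergence from the criteria to their minimizers, through weak convergence in a function space and an argmin theorem [Kim and Pollard (1990), Theorem 2.7; van der Vaart and Wellner (1996), Theorem 3.2.2]. An almost sure representation and a subsequence argument can replace that theorem, but uniqueness must still be proved separately. Here (7) and (8) settle both tasks, and only random vectors in $\mathbb R^p$ are required to converge.

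For $\gamma\ge1$, convexity makes uniqueness immediate and replaces the bound on the minimizer. The work then moves into Geyer's theorem, or into the two lemmas of Hjort and Pollard (1993), which turn pointwise convergence into uniform convergence and then into nearness of minimizers. The present proof needs none of these, and it does not change when $\gamma<1$.

*Errors with zero variance.* If $\sigma=0$, then $\mathbf W$ has no density, but Theorem 1 remains true. In that case $\mathbf U_n$ minimizes $Q_n$, so by Step 1 it is bounded and each of its limit points minimizes $Q$. That minimizer is unique: $Q$ is strictly convex if $\gamma\ge1$, while if $\gamma<1$ then $\pi\geq0$ and $Q$ is positive except at $\mathbf 0$.

*Scope.* Step 1 uses the positive definiteness of $C$ and the finiteness of the limits in (4). We have not treated nearly singular designs, the regime $\lambda_n/n^{\gamma/2}\to\infty$, or the bootstrap, which Knight and Fu discuss separately.

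## APPENDIX

For completeness, we verify the standard central limit theorem used above.

LEMMA A. *Under* (1) *and* (3), $n^{-1/2}\sum_i\varepsilon_i\mathbf x_i\to_dN(\mathbf 0,\sigma^2C)$.

PROOF. Fix $\mathbf v\ne\mathbf 0$ and put $c_{ni}=\mathbf v^T\mathbf x_i/\sqrt n$. By (3), $\sum_ic_{ni}^2\to\mathbf v^TC\mathbf v>0$ and $m_n=\max_i|c_{ni}|\to0$. For each $\delta>0$, dominated convergence gives

$$\sum_iE\big[c_{ni}^2\varepsilon_i^2I(|c_{ni}\varepsilon_i|>\delta)\big]\le\Big(\sum_ic_{ni}^2\Big)E\big[\varepsilon_1^2I(m_n|\varepsilon_1|>\delta)\big]\to0.$$

This is Lindeberg's condition, so $\sum_ic_{ni}\varepsilon_i\to_dN(0,\sigma^2\mathbf v^TC\mathbf v)$. The Cramér–Wold device completes the proof. □
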